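# On the Worst Case of Dantzig's Pivot Rule for Networks with Small Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the network simplex algorithm with Dantzig's pivot rule and strongly feasible bases on a directed graph $G=(V,E)$, with parallel edges allowed. Orlin bounded the number of pivots by $O(|V||E|u^*\log w^*)$, where $u^*$ is the largest capacity and $w^*$ is the range of the objective. We construct networks with capacities 1 and 2, and starting bases, for which this bound is attained up to a factor $|V|^{o(1)}$, however ties for the entering edge are broken. In these networks $\log w^*$ can be as large as $|V|^{1/2-o(1)}$. We also show that for integral supplies and capacities the number of pivots is $O(u^*|V||E|\min\{|V|,\sqrt{|E|\log|V|}\})$, whatever the costs. Consequently, if the capacities are bounded by a constant that is at least 2, the worst case over networks with $n$ edges and over starting bases is $n^{5/2\pm o(1)}$ pivots. For non-degenerate pivots it is $n^{3/2\pm o(1)}$.

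## 1. Introduction

Our subject is the minimum cost flow problem

$$\begin{array}{ll}\text{Minimize} & cx\\ \text{Subject to} & Ax=b\\ & \ell\le x\le u,\end{array}\tag{1}$$

on a connected directed graph $G=(V,E)$, where $b$, $\ell$ and $u$ are integral and $\ell<u$. Let $u^*=\max_e(u_e-\ell_e)$. For integral costs, let $w^*$ be the largest difference between the costs of two feasible flows. By *Dantzig's rule* we mean that an edge with the largest violation of its optimality condition enters, and that the basis is kept strongly feasible in the sense of Cunningham (1976).

Orlin (1985, Theorem 3) proved that this rule makes $O(|V||E|u^*\log w^*)$ pivots. For bounded $u^*$, his Lemma 3 converts this to $O(|V||E|^2\log|E|)$. We ask how far these two bounds can be lowered.

In Section 2 we lower the second bound by a factor of at least $\sqrt{|E|\log |E|}$.

In Section 3, the main part of the paper, we construct networks with $u^*=2$. They show that the first bound is tight up to a factor $|V|^{o(1)}$ until $\log w^*$ reaches about $\sqrt{|V|}$, and that the bound of Section 2 is tight up to such a factor for nearly sparse graphs. Table 1 gives the outcome.

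| | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| All pivots | $O(n^3\log n)$ | $O(n^{5/2}\sqrt{\log n})$ | $n^{5/2}2^{-O(\sqrt{\log n})}$ |
| Non-degenerate pivots | $O(n^2\log n)$ | $O(n^{3/2}\sqrt{\log n})$ | $n^{3/2}2^{-O(\sqrt{\log n})}$ |

Table 1. The worst case for $n$ edges, with $u^*$ bounded by a constant that is at least 2.

The earlier bound for non-degenerate pivots follows from Kitahara and Mizuno (2013) and Kitahara, Matsui and Mizuno (2012). Ahuja and Orlin (1992) proved a bound like Orlin's for a scaling version of the rule.

Our examples differ from those of Zadeh (1973) and of Cornelissen and Manthey (2015), where the amount of flow grows with the number of pivots. The closest work is that of Hansen, Kaplan and Zwick (2014) on shortest paths. They proved an upper bound of $O(|V||E|\log|V|)$ pivots and gave sparse examples with $\Omega(|V|^2)$ pivots. We know of no earlier example with bounded capacities in which the number of pivots is superquadratic in $|E|$.

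Several ideas are borrowed. Section 2 uses the edge-fixing argument of Tardos (1985) and a summation over cost scales in the spirit of Radzik and Goldberg (1994). It also uses the principle of Hansen et al. that slow progress must use up many edges. Section 3 uses the induced matchings of Ruzsa and Szemerédi (1978), built from the spheres of Behrend (1946). Their role is similar to the one they play in dynamic matching (Behnezhad and Ghafari (2024)).

## 2. On Upper Bounds That Do Not Depend on the Costs

### Preliminaries

A basis is a spanning tree rooted at a vertex $0$, with every other edge at one of its bounds. An edge $e=(v,w)$ gives an *arc* $v\to w$ of cost $c_e$ if $x_e<u_e$, and a *reversed* arc $w\to v$ of cost $-c_e$ if $x_e>\ell_e$. A feasible basis is *strongly feasible* if every tree edge gives an arc directed away from the root.

The *label* $d(v)$ is the cost of the tree path from $0$ to $v$. The *gain* of an arc $v\to w$ is $d(w)-d(v)$ minus the cost of the arc. Dantzig's rule enters an arc $v\to w$ of largest gain, provided that this gain is positive. The resulting cycle is traversed in the direction of this arc, starting from its *apex*, the vertex nearest the root. The first blocking edge leaves. This preserves strong feasibility and ensures termination (Cunningham (1976)).

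Let $\theta=1/(2|V|)$, and let the root supply $\theta$ additional units to every other vertex. The flow on each tree edge changes by a positive multiple of $\theta$ that is less than $1/2$, in the direction away from the root. So in the perturbed solution of a strongly feasible basis, every tree edge is strictly between its bounds. By looking at the entering edge we obtain the following.

**(2.1)** A pivot of gain $\gamma$ lowers the perturbed objective by at least $\theta\gamma$. If the pivot is non-degenerate for (1), it lowers it by at least $\gamma/2$.

Fix a run. Let $x^*$ and $d^*$ be the perturbed solution and the labels of its final basis. Let $\rho_e$ be the absolute value of the final reduced cost of $e$. If $x$ is the perturbed solution just before a pivot of gain $\gamma$, then

$$cx-cx^*=\sum_e\rho_e|x_e-x_e^*|\qquad\text{and}\qquad cx-cx^*\le\gamma u^*|E|.\tag{2}$$

The equation uses the final reduced costs, and the inequality uses the current ones.

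**LEMMA 1.** *Let $x$ and $\gamma$ be as in (2), and let $\kappa$ be the number of edges $e'$ with $\gamma/|V|<\rho_{e'}\le\gamma|V|$. If $x_e\ne x_e^*$, then $\rho_e\le\gamma\min\{|V|,\,2\kappa+3\}$.*

PROOF. Put $\pi=d-d^*$. Decompose $x^*-x$ into cycles that agree with it in sign, and let $C$ be one that contains $e$. Each arc $v\to w$ of $C$ is an arc for $x$, and its opposite is an arc for $x^*$. If $e'$ is its edge, its gain is therefore

$$\pi(w)-\pi(v)+\rho_{e'}\le\gamma.\tag{3}$$

Summing over $C$ gives $\rho_e\le\gamma|V|$.

A current tree edge $e'=(v,w)$ satisfies $|\pi(v)-\pi(w)|=\rho_{e'}$. If $\rho_{e'}>0$, then $x^*_{e'}$ is at a bound and $x_{e'}$ is not, so $\rho_{e'}\le\gamma|V|$ by the first part. Deleting the tree edges with $\rho_{e'}>\gamma/|V|$ thus leaves at most $\kappa+1$ components. On each of them $\pi$ varies by at most $\gamma$. Hence the union of the intervals $[\pi(v),\pi(v)+\gamma]$, $v\in V$, has length at most $2(\kappa+1)\gamma$.

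By (3), $\pi$ drops by at least $\rho_e-\gamma$ when $C$ traverses $e$. It recovers along the rest of $C$ in increments of at most $\gamma$. The union therefore has length at least $\rho_e-\gamma$. □

**THEOREM 1.** *For problem (1) with arbitrary real costs, Dantzig's rule started at any strongly feasible basis makes $O(u^*|V||E|\lambda)$ pivots, of which $O(u^*|E|\lambda)$ are non-degenerate. Here $\lambda=\min\{|V|,\sqrt{|E|\log|V|}\}$.*

PROOF. Put a pivot in class $i$ if its gain lies in $(2^{i-1},2^i]$. For a non-empty class, let $\Phi_i=2^{-i}(cx-cx^*)$, evaluated just before its first pivot. By (2.1), the class has at most $4|V|\Phi_i$ pivots, and at most $4\Phi_i$ non-degenerate ones. It remains to show that $\sum_i\Phi_i=O(u^*|E|\lambda)$.

Call class $i$ *$R$-good* if, at that moment, $x_e\neq x_e^*$ implies $\rho_e\le R2^i$. By (2), the $R$-good classes contribute at most

$$u^*\sum_{e:\rho_e>0}\rho_e\sum_{i:\,2^i\ge\rho_e/R}2^{-i}\le 2Ru^*|E|.$$

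By Lemma 1 every class is $|V|$-good, which proves one of the two bounds.

Now let $\kappa_i$ count the edges with $2^{i-1}/|V|<\rho_e\le2^i|V|$. Then $\sum_i\kappa_i=O(|E|\log|V|)$. Put $\kappa=\sqrt{|E|\log|V|}$. Classes with $\kappa_i\le\kappa$ are $(2\kappa+3)$-good by Lemma 1. There are $O(\kappa)$ other classes, and each has $\Phi_i\le u^*|E|$ by (2). □

### A Concluding Remark

The proof suggests the shape of a worst case. There should be about $\sqrt{|E|}$ cost scales. At each scale there should be about $\sqrt{|E|}$ negative cycles of length about $\sqrt{|E|}$, with their cost spread evenly over their arcs. Almost all edges must then be reused at every scale, and yet the edges reserved for later scales must not create short cuts. Induced matchings make this possible.

## 3. On Networks That Require Many Pivots

**THEOREM 2.** *Let $D\ge2$, $\beta\ge1$ and $1\le K\le W=2^{D^2}$ be integers. There is a problem (1) with $b=0$, $\ell=0$, capacities 1 and 2, and integral costs, on a graph with parallel edges, such that*

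$$W^2\le|V|\le W^22^{O(D)},\qquad \beta W^2\le|E|\le\beta W^22^{O(D)},\qquad \log w^*=\Theta(K\log|V|+\log|E|).$$

*It has a strongly feasible basis from which every run of Dantzig's rule makes at least $K|V||E|2^{-O(D)}$ pivots, of which at least $K|E|2^{-O(D)}$ are non-degenerate. The implied constants are absolute.*

The run will have $K$ rounds, at decreasing cost scales. In round $r$, flow is first sent along long paths, called lanes, and across the $r$-th of a family of induced matchings. The labels on the lanes are then arranged in a staircase, so that this flow has to be withdrawn one step at a time. Almost every step makes a constant fraction of all vertices change parents.

### The Matchings

**LEMMA 2.** *There are a set $Y$, subsets $Y_1,\dots,Y_W$ of a common size $M$, permutations $\mu_r$ of $Y_r$, and acyclic digraphs $\Gamma^+$ and $\Gamma^-$ with the following properties. Each digraph has inputs $1,\dots,W$ of in-degree $0$ and an output for each $y\in Y$.*

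*(i) If $y\in Y_{r'}$ and both $y$ and $\mu_{r'}(y)$ lie in $Y_r$, then $r'=r$.*

*(ii) Output $y$ is reachable from input $r$ in $\Gamma^+$ if and only if $y\in Y_r$, and in $\Gamma^-$ if and only if $y\notin Y_r$.*

*(iii) $M\ge W2^{-O(D)}$ and $|Y|\ge W$. The total number $S$ of vertices and edges of the two digraphs is at most $W2^{O(D)}$.*

PROOF. Let $q=2^D$, $Q=\{-q,\dots,q\}^D$ and $Y=\{-2q,\dots,2q\}^D$. For some $R$, the set $\Sigma=\{s\in Q:\|s\|_2^2=R\}$ has at least $|Q|/(Dq^2+1)$ points. Choose distinct $z_1,\dots,z_W\in Q$, and put $Y_r=z_r+\Sigma$ and $\mu_r(y)=2z_r-y$. In (i), the two points are at distance $2\sqrt R$ and lie on a sphere of radius $\sqrt R$ about $z_r$. Their midpoint $z_{r'}$ is therefore $z_r$.

The digraphs treat one coordinate at a time, as in the method of Yates (1937). Let $\phi(t)=t^2$ for $|t|\le q$, and $\phi(t)=\infty$ otherwise. Take vertices $(i,y,\sigma)$ with $0\le i\le D$, $y\in Y$ and $\sigma\in\{0,\dots,iq^2,\infty\}$. Join $(i-1,y,\sigma)$ to $(i,y',\sigma+\phi(y'_i-y_i))$ whenever $y'$ agrees with $y$ outside coordinate $i$. Join input $r$ to $(0,z_r,0)$.

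This input reaches $(D,y,\sigma)$ for exactly one $\sigma$, and $\sigma=R$ if and only if $y\in Y_r$. Join $(D,y,\sigma)$ to output $y$ in $\Gamma^+$ if $\sigma=R$, and in $\Gamma^-$ if $\sigma\ne R$. Then $S=O(D^2q^3|Y|)$, and $W\le|Y|\le5^DW$. □

We keep only the first $K$ inputs. Copies of $\Gamma^+$ and $\Gamma^-$ are called *selectors*.

### The Network

Put $k=W$ and $\Lambda=20k$. For $1\le r\le K$ let

$$\delta_r=\Lambda^{4(K-r)},\quad \Delta_r=2\delta_r,\quad H_r=k\Delta_r,\quad X_r=\Lambda\delta_r=10H_r,\quad P_r=\Lambda^2\delta_r,\quad Z_r=\Lambda^3\delta_r.$$

List the triples $(y,i,j)$ with $y\in Y$, $1\le i\le\beta$ and $1\le j\le k$ in lexicographic order. Number them *downwards* by $\nu(y,i,j)=N,N-1,\dots,1$.

Costs will be polynomials in $\varepsilon=|E|^{-3}$ of degree at most 5. Their coefficients are integers, and those of positive powers of $\varepsilon$ are at most $|E|$ in absolute value. Labels and gains can therefore be compared lexicographically by their coefficients. Multiplying by $|E|^{15}$ makes the costs integral. The constant term of a label or gain is its *main part*.

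**Edges of capacity 1.**

1. Each $y\in Y$ has an *$a$-lane* with vertices $a_1,f_2,a_2,\dots,f_k,a_k$. For $2\le j\le k$ and $1\le i\le\beta$, there is a *steep* edge $(f_j,a_j)$ of cost $\varepsilon\nu(y,i,j)$ and a *flat* edge $(a_{j-1},f_j)$ of cost $\varepsilon^2\nu(y,i,j)$. For each such $j$ there is also one *spare* edge $(a_{j-1},f_j)$ of cost $\varepsilon^2(N+1)$.

2. Each $y\in Y$ has a *$b$-lane*, the directed path $b_{2k},\dots,b_1,b_0,0$. Each of its edges has $\beta$ copies, of cost $\varepsilon^3$.

3. For each round $r$ and each $y\in Y_r$ there are new vertices $p,p'$. For $1\le i\le\beta$ there are
   - a *payment* edge $(0,p)$ of cost $-P_r$;
   - a *steep* edge $(p,a_1(y))$ of cost $\varepsilon\nu(y,i,1)$;
   - *bypass* edges $(p,p')$ and $(p',0)$ of cost $\varepsilon^3$;
   - a *cross* edge $(a_k(y),b_{2k}(\mu_r(y)))$ of cost $H_r$.

In round $r$, the *route* of $y\in Y_r$ is the cycle $0,p,a_1,f_2,\dots,a_k,b_{2k},\dots,b_0,0$ through the $a$-lane of $y$ and the $b$-lane of $\mu_r(y)$.

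**Edges of capacity 2.** Their cost is $0$ unless stated otherwise. We use two kinds of *steps* of size $\eta>0$ from $v$ to $w$.

- A *fall* consists of two edges $(v,w)$, the first of cost $\eta$ and the second of cost $0$.
- A *rise* consists of a first edge $(v,w)$ of cost $-\eta$ and a second edge $(w,v)$ of cost $0$.

Initially both edges are empty and the first is in the tree, so the second has gain $\eta$. When the second edge enters, it replaces the first, and we say that the step *fires*. The labels of $w$ and its descendants then fall or rise by $\eta$. Afterwards the tree arc $v\to w$ has cost $0$ and residual capacity 2.

4. For $1\le j\le k-1$ there is a copy of $\Gamma^+$, with an edge from each output $y$ to $a_j(y)$. For $0\le j\le2k$ there is a copy of $\Gamma^-$, with an edge from each output $y$ to $b_j(y)$. These edges to the lanes are *rungs*. Each selector vertex other than an input also has an edge from the root.

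5. Round $r$ has an *$a$-stair*. It consists of
   - rises of size $X_r$ from $0$ to $g$ and from $g$ to $s_0$;
   - rises of size $\Delta_r$ from $s_{j-1}$ to $s_j$, for $1\le j\le k-1$;
   - falls of size $X_r$ from $s_j$ to $t_j$, for $0\le j\le k-1$.

   For $j\ge1$, $t_j$ is input $r$ of copy $j$ of $\Gamma^+$. There are rungs $(t_0,p)$ and $(g,p')$ for every pair $p,p'$ of round $r$.

6. Round $r$ has a *$b$-stair*. It consists of
   - an edge $(0,g')$ of cost $-r\varepsilon^4$, and a rise of size $Z_r$ from $g'$ to $s'_0$;
   - rises of size $\delta_r$ from $s'_{j-1}$ to $s'_j$, for $1\le j\le2k$;
   - falls of size $Z_r$ from $s'_j$ to $t'_j$, for $0\le j\le2k$.

   Here $t'_j$ is input $r$ of copy $j$ of $\Gamma^-$.

The steps of size $X_r$ or $Z_r$ are *large*. Within each stair we add to their sizes multiples of $\varepsilon^5$, between $0$ and $(2k+2)\varepsilon^5$, so that they strictly decrease in the following order: first the falls by increasing $j$, and then the large rises, with the one nearest the root last.

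Items 1–6 form the *core*. The remaining vertices are *observers*.

7. For $2\le j\le k$ there is a vertex $o_j$, with an edge from every $f_j(y)$. Round $r$ has *hubs* $h_{r,0},h_{r,1}$, and edges $(o_j,h_{r,\,j\bmod2})$ of cost $(j-1)\Delta_r$. For $r<K$ and $\iota\in\{0,1\}$, a *chain* leads from $h_{r+1,\iota}$ to $h_{r,\iota}$. It consists of $2k+2$ falls of size $\delta_r$ in series, followed by one edge. Finally there are $kS$ *leaves*, each with an edge from $h_{1,0}$ and an edge from $h_{1,1}$.

**The starting basis.** The flow is zero. The tree contains all rungs, the first edge of every step, and the edges from the root to the selectors and to the vertices $g'$. It also contains the flat edge with $i=\beta$ into each $f_j$, one steep edge into each $a_k$, and one edge into each remaining observer. All tree edges point away from the root, so the basis is strongly feasible.

### The Pivots in the Core

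Apart from firings, two kinds of pivot on an arc $v\to w$ will occur.

- If $w$ is not an ancestor of $v$, and the tree edge above $w$ gives no arc towards the root, then the pivot is degenerate. It *rehangs* $w$ from $v$, and the labels in the subtree of $w$ fall by the gain.
- If the first blocking edge is on the tree path from the apex to $v$, then the pivot is a non-degenerate *push*. The labels below that edge rise by the gain.

The observers form an acyclic graph with no edge back to the core. Their edges never carry flow, and pivots on them do not affect the core. Hence we may follow the core alone, where each pivot enters an arc of largest gain among the core arcs.

The core is *ready for round $r$* if (3.1)–(3.3) hold.

**(3.1)** The stairs of earlier rounds have fired completely. The payment and bypass edges of these rounds are saturated, and their vertices $p,p'$ hang from the root by reversed bypass edges. The only other edges with flow are those of fired rises.

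**(3.2)** The lane vertices hang as in the starting basis, with any steep edge into $a_k$. So do the stair vertices and the vertices $p,p'$ of rounds $r,\dots,K$.

**(3.3)** The tree path to a selector vertex other than an input avoids the stairs of rounds $r,\dots,K$.

The starting basis is ready for round 1. From now on we drop the subscript $r$ from the scales. Labels and gains written without $\varepsilon$ are main parts, unless they are called exact. When the core is ready, the lane vertices and the non-input selector vertices have label $0$, and in round $r$

$$d(p)=d(p')=-X,\qquad d(t_j)=-X-j\Delta,\qquad d(t'_j)=-j\delta.$$

**LEMMA 3.** *If the core is ready for round $r$, then every run makes it ready for round $r+1$, by core pivots of gain at least $\delta$. Among them is one push for each triple $(y,i,j)$ with $y\in Y_r$, in lexicographic order. The core pivots of the round up to the last of these pushes have gain at least $\Delta$.*

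*Suppose that $j\ge2$, let $\nu=\nu(y,i,j)$, and let $\gamma$ be the exact gain of the push for $(y,i,j)$. Then $\gamma$ has main part $\Delta$, and just before the push the exact labels satisfy*

$$d(f_j(y))+(j-1)\Delta=\varepsilon^2\nu-\gamma,\qquad d(f_{j'}(y'))+(j'-1)\Delta>\varepsilon^2\nu\ \text{ for }(y',j')\ne(y,j).\tag{4}$$

PROOF. We describe five phases. In each state that occurs, the $a$-lane and selector labels are at most $0$, and all lane labels are at most $2Z$ in absolute value. This lets us dispose of the arcs of the other rounds in advance.

Arcs of earlier rounds have gain at most $0$. In particular, their cross edges cost more than $4Z$. The edges from the root to the selectors also have gain at most $0$. Arcs of later rounds, including the selector edges leaving their inputs, have gain at most $Z_{r+1}<\delta$, except possibly for their cross edges.

Consider a later cross edge $(a_k(y),b_{2k}(y'))$. Its gain is less than $d(b_{2k}(y'))-d(a_k(y))$. If $y\notin Y_r$, then $d(a_k(y))=0$ throughout the round. If $y\in Y_r$, then $y'\notin Y_r$ by Lemma 2(i), and $d(b_{2k}(y'))$ will equal $-H$ whenever $d(a_k(y))\neq0$. So the gain can be positive only if $d(a_k(y))<-H$ or $d(b_{2k}(y'))>0$. We treat these cases when they arise, in Phases 2 and 4.

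*Phase 1: the $b$-lanes outside $Y_r$ are lowered.* Initially the large steps of the $b$-stair have gain $Z$, the payment edges have gain $P-X$, and all other arcs have gain at most $2X$. Let $\tilde Z$ be the exact size of the large rise of this stair.

The falls fire in the order $j=0,\dots,2k$, with the following pivots after each. Fall $j$ lowers $t'_j$ to exactly $-\tilde Z-j\delta-r\varepsilon^4$. By (3.3), the non-input vertices of this selector have exact labels at least $-(r-1)\varepsilon^4$. A selector edge from a lowered vertex to one not yet lowered thus has exact gain at least $\tilde Z+j\delta+\varepsilon^4$, which exceeds that of every step. So all selector vertices reachable from $t'_j$ come to hang below it. They carry with them the vertices $b_j(y)$, $y\notin Y_r$.

The lane edges leaving these vertices do not interfere. Their gain is $\delta$ if $j\ge1$, and exactly $\tilde Z+r\varepsilon^4-\varepsilon^3<\tilde Z$ if $j=0$. The large rise fires last. Now

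$$d(b_j(y))=-j\delta\quad\text{for }y\notin Y_r,$$

and these lanes stay unchanged until Phase 5.

*Phase 2: the routes are filled.* A payment edge of some $y\in Y_r$ enters and rehangs $p$ at label $-P$. Suppose that an initial part of the route of $y$ is a tree path. The empty edges from its end to the next vertex of the route have gain at least $P-H$. This is because the rest of the $a$-lane has labels at least $-H$, and the rest of the $b$-lane has labels $0$.

The only other arcs with gain above $2X$ are the following.

- The payment edges of routes not yet begun, and the edges $(p,p')$. These have gain $P-X$.
- The later cross edges leaving $a_k(y)$. Their heads have label $-H$, so their gain is less than $P-H$.

Hence the path grows, by rehanging, until $(b_0,0)$ enters. This pivot pushes one unit around the route, and the payment edge leaves. The route now hangs from the root in reverse, by saturated edges. Its $b$-lane has label $0$, and its $a$-lane and $p$ have label $-H$.

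The remaining payment edges of $y$ now have gain $P-H$, so the process repeats until $\beta$ units have been sent. No spare edge is used, since it is not in the tree initially and a cheaper flat edge is always empty. The other routes are filled in the same way.

*Phase 3: the filled $a$-lanes are hung from the stair.* The largest gains are now $X+j\Delta$, on selector edges leaving $t_j$, $j\ge1$. So all selector vertices reachable from $t_j$ come to hang below it. No lane vertex moves, since the filled lanes do not hang from their rungs. For $y\in Y_r$, the rung into $a_j(y)$ then has gain $X+j\Delta-H<X$, and the rung into $p$ has gain $X-H$.

The falls of the $a$-stair now fire in the order $j=0,\dots,k-1$.

- After fall $0$, the rungs into the vertices $p$ have gain $2X-H>X$, and they rehang these vertices.
- After fall $j\ge1$, the rung into $a_j(y)$ has gain $2X+j\Delta-H>X$ for each $y\in Y_r$, and it rehangs $a_j(y)$. The spare edge leaving $a_j(y)$ then has the same gain, and it rehangs $f_{j+1}(y)$.

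Each of these vertices has no child in the core when it is rehung. The other arcs leaving them have gain at most $\Delta$, except for the bypass edges. Throughout the phase a bypass edge has exact gain at most $X-\varepsilon^3+O(\varepsilon^5)$, which is less than that of every large step.

The two large rises fire last. For $y\in Y_r$ we now have $d(p)=d(p')=0$ and

$$d(a_j)=-j\Delta,\qquad d(f_j)=-(j-1)\Delta.\tag{5}$$

For $j<k$, the vertex $a_j$ hangs from its rung, below $t_j$, and its label in (5) is exact. The vertex $f_j$ hangs from $a_{j-1}$ by the spare edge. The vertex $a_k$ still hangs from the root by the reversed $b$-lane and cross edge, so its exact label is $-H+O(\varepsilon^3)$.

*Phase 4: the routes are emptied.* By (5), the arcs of gain $\Delta$ are the remaining rises of the $a$-stair and the reversed saturated steep edges. No arc has a larger main gain. The rises have exact gain $\Delta$, and the steep edge numbered $\nu$ has exact gain

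$$\Delta+\varepsilon\nu+O(\varepsilon^2).\tag{6}$$

So the saturated steep edge with the first triple $(y,i,j)$ enters. Let $\nu$ be its number. We show that it is emptied before another steep edge enters. Each entering arc named below has a gain of the form (6) with this $\nu$, and so takes precedence over the remaining steep edges and the rises.

*Case $j=1$.* The arc $a_1\to p$ rehangs $p$. A bypass edge then rehangs $p'$ from $p$, and an edge $(p',0)$ enters. The tree path to $a_1$ has residual capacity 2. So one unit is pushed, the steep edge leaves, and $p,p'$ return to label $0$, hanging from the root by reversed bypass edges. One extra unit now flows along the tree path from the root to $a_1$. It creates only arcs of gain $0$.

*Case $1<j<k$.* The extra unit flows to $a_{j-1}$. The arc $a_j\to f_j$ rehangs $f_j$ at label $-j\Delta$. The reversed flat edges $f_j\to a_{j-1}$ with indices $i,\dots,\beta$ now have gain (6). The one with index $i$ is the most expensive, so it enters.

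Its cycle descends from $s_{j-1}$ to $a_j$ along arcs of residual capacity 2. It continues through $f_j$ to $a_{j-1}$, and returns against the extra unit. One unit is pushed and the steep edge leaves. The extra unit now flows to $a_j$, and $f_j$ hangs from $a_{j-1}$ with exact label $-(j-1)\Delta+\varepsilon^2\nu$.

*Case $j=k$.* The corresponding two arcs enter, and $f_k$ ends with exact label $-(k-1)\Delta+\varepsilon^2\nu$. This time the cycle starts at the root and descends the reversed $b$-lane. The push cancels the extra unit, and the edge $(b_0,0)$ leaves. The path $a_{k-1},f_k,a_k,b_{2k},\dots,b_0$ is now a tree path of empty edges.

The labels on this $b$-lane have the form (6), and they increase by $\varepsilon^3$ per edge towards $b_0$. Later cross edges into $b_{2k}$ have gain less than $\Delta$. The vertices $b_0,\dots,b_{2k}$ are rehung at label $0$, in this order. Indeed, let $b_m$ be the first one not yet rehung. Its rung has exact gain $d(b_m)+O(\varepsilon^4)$, the largest among the rungs.

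- If $i<\beta$, a reversed saturated lane edge into $b_m$ has exact gain $d(b_m)+(m+1)\varepsilon^3$, and it enters. After $b_{2k}$, a reversed cross edge rehangs $a_k$ at label $-H+O(\varepsilon^3)$. Thus (5) and (6) are restored.
- If $i=\beta$, the lane is empty and the rung enters. The vertex $a_k$ stays below $f_k$. Both lanes of the route now hang as required by (3.2).

This gives the pushes claimed. For $j\ge2$ the push raises $f_j(y)$ by $\gamma$, which proves the equation in (4). Every other $f_{j'}(y')$ with $y'\in Y_r$ hangs from $a_{j'-1}(y')$ by the spare edge or by the flat edge of an earlier triple. Both cost more than $\varepsilon^2\nu$. If $y'\notin Y_r$, then $f_{j'}(y')$ has label $0$. This proves the inequality in (4).

*Phase 5: the stairs are levelled.* All lanes are empty, and no edge of an $a$-lane leads to a higher label. The rises of size $\Delta$ fire, in some order, and this remains true. Then the rises of size $\delta$ fire, since a $b$-lane edge has exact gain at most $\delta-\varepsilon^3$. Now (3.1)–(3.3) hold for $r+1$. □

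### The Pivots at the Leaves

**LEMMA 4.** *Just before the push for $(y,i,j)$ in round $r$, where $j\ge2$, every leaf hangs from $h_{1,\,j\bmod2}$.*

PROOF. At this moment no arc has exact gain above $\gamma$. So the chain falls of size $\delta_{r'}$, $r'<r$, have all fired. Those of size $\delta_r$ have not, since by Lemma 3 the core has always had an arc of larger gain.

Define the *height* of $f_{j'}(y')$ or $o_{j'}$ to be its exact label plus $(j'-1)\Delta$. The height of a leaf, or of a hub of a round $r'\le r$, is its exact label. We claim that each of these vertices either has height greater than $\varepsilon^2\nu$, or has height $\varepsilon^2\nu-\gamma$ and a tree path through $f_j(y)$.

For the vertices $f_{j'}(y')$ and $o_{j'}$ this follows from (4). The tree path to a hub or leaf leaves the core at some $f_{j'}(y')$, whose label is at least $-H$. It passes through $o_{j'}$ to a hub of some round $r''$.

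- If $r''=r$, the rest of the path has cost $0$, and the height equals that of $f_{j'}(y')$.
- If $r''>r$, the path includes an unfired chain of cost $H+\Delta$.
- If $r''<r$, the path includes an edge of cost at least $\Delta_{r''}>H+\Delta$.

Observer edges have non-negative costs, so in the last two cases the height has main part at least $\Delta$. This proves the claim. It also shows that a path of height $\varepsilon^2\nu-\gamma$ leaves the core at $f_j(y)$.

Let $\iota=j\bmod2$, and consider the sequence $f_j(y),o_j,h_{r,\iota},\dots,h_{1,\iota},v$, where $v$ is any leaf. Each member has an incoming arc whose gain is its height minus the height of its predecessor. Since gains are at most $\gamma$, the claim shows inductively that every member has height $\varepsilon^2\nu-\gamma$. So the tree path to $v$ passes through $o_j$, and hence through $h_{1,\iota}$. □

PROOF OF THEOREM 2. Since $K\le k\le S$ and $M\le|Y|\le S$, we have $|V|=\Theta(kS)$ and $\beta k|Y|\le|E|=O(\beta kS)$. Lemma 2(iii) gives the stated sizes. The largest integral cost and $w^*$ both have logarithm $\Theta(K\log k+\log|E|)$.

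By Lemma 3 there are at least $KM\beta k\ge K|E|2^{-O(D)}$ non-degenerate pivots. By Lemma 4, every leaf changes its parent between the pushes for $(y,i,j)$ and $(y,i,j+1)$, for $2\le j<k$. Each change takes a pivot of its own. The number of pivots is therefore at least

$$KM\beta(k-2)\cdot kS\ \ge\ K|V||E|2^{-O(D)}.\qquad\square$$

Since $D=O(\sqrt{\log|V|})$, we obtain the following.

**COROLLARY 1.** *If $\beta$ is bounded by a fixed power of $W$, the examples of Theorem 2 have $u^*=2$ and require at least $|V|^{1-o(1)}|E|\log w^*$ pivots. As $K$ varies, $\log w^*$ ranges from $\Theta(\log|V|)$ to $|V|^{1/2-o(1)}$.* □

**COROLLARY 2.** *Fix $U\ge2$. Over all problems (1) with at most $n$ edges and $u^*\le U$, and all strongly feasible starting bases, the largest number of pivots of Dantzig's rule lies between $n^{5/2}2^{-O(\sqrt{\log n})}$ and $O(n^{5/2}\sqrt{\log n})$. The same holds for non-degenerate pivots with $3/2$ in place of $5/2$. Both statements hold for every way of breaking ties for the entering edge.*

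PROOF. The upper bounds follow from Theorem 1, since $|V|\le n+1$. For the lower bounds take $\beta=1$, $K=W$, and the largest $D$ for which $|E|\le n$. Increasing $D$ by one multiplies $|E|$ by at most $2^{O(D)}$, so $W^2\ge n2^{-O(D)}$. □

### Some Concluding Remarks

For bounded capacities and nearly sparse graphs, Orlin's bound describes the worst case, up to a factor $|V|^{o(1)}$, until the costs have about $\sqrt{|E|}$ bits. By Theorem 1, longer costs add at most another such factor.

Three questions remain. For dense graphs with bounded capacities, our bounds are $|V|^{3/2-o(1)}|E|$ and $O(|V|^2|E|)$, and they do not meet. Our examples use capacity 2 to keep the stairs in the tree during Phase 4, so they leave the case $u^*=1$ open. Finally, we have not shown that the factor $u^*$ in Theorem 1 is needed simultaneously with the other factors.

## REFERENCES

Ahuja, R. K., and J. B. Orlin (1992). The scaling network simplex algorithm. *Operations Research* 40, S5–S13.

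Behnezhad, S., and A. Ghafari (2024). Fully dynamic matching and ordered Ruzsa–Szemerédi graphs. *Proceedings of the 65th IEEE Symposium on Foundations of Computer Science*.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32, 331–332.

Cornelissen, K., and B. Manthey (2015). Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm. arXiv:1504.08251.

Cunningham, W. H. (1976). A network simplex method. *Mathematical Programming* 11, 105–116.

Hansen, T. D., H. Kaplan and U. Zwick (2014). Dantzig's pivoting rule for shortest paths, deterministic MDPs, and minimum cost to time ratio cycles. *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*.

Kitahara, T., T. Matsui and S. Mizuno (2012). On the number of solutions generated by Dantzig's simplex method for LP with bounded variables. *Pacific Journal of Optimization* 8.

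Kitahara, T., and S. Mizuno (2013). A bound for the number of different basic solutions generated by the simplex method. *Mathematical Programming* 137, 579–586.

Orlin, J. B. (1985). On the simplex algorithm for networks and generalized networks. *Mathematical Programming Study* 24, 166–178.

Radzik, T., and A. V. Goldberg (1994). Tight bounds on the number of minimum-mean cycle cancellations and related results. *Algorithmica* 11, 226–242.

Ruzsa, I. Z., and E. Szemerédi (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai* 18, 939–945.

Tardos, É. (1985). A strongly polynomial minimum cost circulation algorithm. *Combinatorica* 5, 247–255.

Yates, F. (1937). *The Design and Analysis of Factorial Experiments*. Imperial Bureau of Soil Science, Harpenden.

Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5, 255–266.
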